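# SHARP THRESHOLDS FOR SYMMETRIC GEOMETRIC COMMUNITY DETECTION WITH MANY COMMUNITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known sharp thresholds for the Geometric Hidden Community Model keep the number $k$ of communities fixed. We allow $k=n^{\alpha+o(1)}$ for any $0\le\alpha<1$, with each vertex seeing on average $\Theta(\log n)$ members of each community. We treat the symmetric model with equally likely communities in dimension $d\ge2$, assuming bounded log-likelihood ratios and a mild continuity condition. For $\alpha>0$, the best achievable fraction of correct labels jumps from $0$ to $1$ when *half* of a vertex's neighborhood carries $\log k$ nats of Kullback–Leibler information. Exact recovery has a second sharp threshold, given by a random-coding exponent, which reduces to the Chernoff–Hellinger threshold at $\alpha=0$. Given the labels in one ball of constantly many visibility radii, a propagation algorithm attains both thresholds in time linear in the number of observations. Given no labels, it attains them in time $n\exp(O(\log^2(k\log n)))$, which is polynomial for $\log k=O(\sqrt{\log n})$. As evidence that this cost is intrinsic, we prove that for $k\ge\log^2n$, sums of statistics on at most $c\log k$ vertices have vanishing correlation with the event that two given vertices share a label.

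## 1 INTRODUCTION

In the Geometric Hidden Community Model (GHCM) of Gaudio et al. (2025), vertices have observed locations and hidden labels. Nearby pairs produce observations whose laws depend on both. For a fixed number of communities, a series of works has shown that one can label a small region, spread the labels outward, and then correct the remaining errors. Under various distinguishability assumptions, this succeeds down to the Chernoff–Hellinger (CH) threshold.

Anonymous (2027) recently extended this approach to the symmetric multi-community model, in which observations follow one law within communities and another between them. That paper observes that only communities $a$ and $b$ can help to tell $a$ from $b$. It also proposes to order the propagation by the information available at the frontier. These two ideas lead to our question: how many communities can an advancing frontier keep apart, and could any other method do better?

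**The issue: a label now costs $\log k$ nats.** For fixed $k$, any positive fraction of a neighborhood suffices to label a typical vertex. For polynomial $k$, a vertex must be matched to one of polynomially many groups, using only logarithmically many observations for each. Three difficulties follow. A frontier vertex sees only half of its neighborhood. Every neighborhood may contain communities that are unusually sparse there. Finally, an exhaustive search over the labelings of the initial region takes time $k^{\Theta(k\log n)}$.

**Our approach: grow each community separately, and shrink the competition.** A community advances into a region when its Kullback–Leibler (KL) information there exceeds the logarithm of the number of competing vertices. It passes around places where it is sparse and leaves holes. We then remove the vertices that other communities explain, which makes the holes cheaper to enter. After boundedly many rounds no two communities have a hole at the same place, and the remaining holes are filled by elimination.

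For the symmetric model of Section 2, with $d\ge2$ and $k=n^{\alpha+o(1)}$, $\alpha<1$, we prove the following.

- **An all-or-nothing transition.** Let $K\log n$ be the expected KL information between a vertex and its own community. If $K<2\alpha$, every estimator labels a vanishing fraction of the vertices correctly. If $K>2\alpha$, all but a vanishing fraction can be labeled correctly.
- **The exact-recovery threshold.** We determine it for every $\alpha\in[0,1)$. The CH criterion gives the threshold precisely when $\alpha=0$.
- **Propagation is optimal.** From a seed region containing $O(\log n)$ members of each community, it attains both thresholds in linear time.
- **The cost of starting.** Without revealed labels, a search over sets of $O(\log(k\log n))$ vertices supplies the seeds. For $k\ge\log^2n$, statistics of order at most $c\log k$ provably fail.

### Related work

The geometric block model with observed locations is due to Sankararaman & Baccelli (2018). Abbe et al. (2021) and Gaudio et al. (2024) found its exact-recovery threshold, which is expressed by the CH divergence of Abbe & Sandon (2015). General observations and distance-dependent kernels were treated by Gaudio et al. (2025), Avrachenkov et al. (2024) and Gaudio & Jin (2026). Gaudio & Guan (2025) explore along a single community when $k=2$, an idea that we reuse. Anonymous (2027) covers symmetric models under a witness-connectivity condition and a short-range separation condition. All of these works fix $k$.

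Without geometry, Chen & Xu (2016) and Chin et al. (2025) study a growing number of communities. Hajek et al. (2017) found a KL threshold with the same factor $2$ for one hidden community in a fully observed matrix, attained by maximum likelihood. The term "all-or-nothing" follows Reeves et al. (2019).

Our exact-recovery exponent uses the bounding method of Gallager (1965). The principle that a seeded front can reach an information-theoretic limit comes from spatially coupled codes (Kudekar et al., 2011); Kasai (2026) treats bounded seeds in several dimensions. Our growth process is a form of bootstrap percolation (Falgas-Ravry & Sarkar, 2021). We bound its holes by an extreme-point argument familiar from random geometric graphs (Penrose, 2003). The low-order bound adapts the method of Schramm & Wein (2022), which Luo & Gao (2024) applied to block models.

## 2 MODEL, ALGORITHM AND RECOVERY GUARANTEES

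Write $L=\log n$. Lengths are measured in units of the visibility radius.

**Definition 1 (Symmetric GHCM with many communities).** Fix $d\ge2$, $\lambda>0$, and laws $P(y),Q(y)$, $y\in[0,1]$, with jointly measurable densities $p(\cdot\,;y),q(\cdot\,;y)$. Let $k=k_n\ge2$ satisfy $\log k/\log n\to\alpha\in[0,1)$.

On the cubic $d$-dimensional torus of volume $n/(kL)$, let $C_1,\dots,C_k$ be independent Poisson processes of intensity $\lambda L$. Put $V=\bigcup_aC_a$, and $\sigma(u)=a$ for $u\in C_a$. A pair $u,v$ is *visible* if $y=\|u-v\|\le1$. Each visible pair independently receives a weight $X_{uv}$, with law $P(y)$ if $\sigma(u)=\sigma(v)$ and law $Q(y)$ otherwise. We observe the locations and the weights, and the parameters are known.

The expected number of vertices is $\lambda n$. For fixed $k$ this is, after rescaling, the symmetric GHCM with uniform prior. Define

$$D(y)=\mathrm{KL}(P(y)\,\|\,Q(y)),\qquad \phi_s(y)=\int p(x;y)^sq(x;y)^{1-s}\,dx,$$

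where $dx$ is the dominating measure. For $y>1$ set $D=0$ and $\phi_s=1$.

**Assumption 1.** There is $\rho<\infty$ with $|\log(p/q)|\le\rho$ everywhere. The function $D$ is continuous almost everywhere and is not almost everywhere zero.

The kernels may thus agree on whole ranges of distances, including all short ones. The thresholds are expressed through

$$K=\lambda\int_{\mathbb R^d}D(\|z\|)\,dz,\qquad \psi(s)=\lambda\int_{\mathbb R^d}\big(1-\phi_s(\|z\|)\big)\,dz,$$

$$\Gamma=\max_{1/2\le s\le1}\big\{\psi(s)-s-(1-s)\alpha\big\}.$$

The *agreement* of an estimator $V\to[k]$ is its fraction of correct labels, maximized over permutations of $[k]$. *Almost exact recovery* means that the agreement tends to $1$ in probability. *Exact recovery* means that it equals $1$ with high probability, that is, with probability $1-o(1)$. A *seed* is a ball about the origin in which all labels are revealed. With high probability, a seed of constant radius contains $O(\log n)$ members of each community and a vanishing fraction of $V$.

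**Theorem 2 (Sharp thresholds).** *In the model of Definition 1, let Assumption 1 hold.*

*(a) If $K<2\alpha$, the agreement of every estimator tends to $0$ in probability.*

*(b) If $K>2\alpha$, almost exact recovery is possible.*

*(c) If $\Gamma<0$, every estimator has agreement $1$ with probability $o(1)$.*

*(d) If $\Gamma>0$, exact recovery is possible.*

*Parts (a) and (c) remain true when a seed of any fixed radius is given.*

We now describe the algorithm. For a visible pair let $\ell_{uv}=\log(p/q)(X_{uv};\|u-v\|)$, and let $\ell_{uv}=0$ otherwise. Partition the torus into small congruent cubes, called *cells*. Let $N(c)$ be the union of the cells at distance at most $1$ from the cell $c$. Put $D(c,c)=0$, and for $c\ne c'$ put $D(c,c')=\inf_{x\in c,\,x'\in c'}D(\|x-x'\|)$. For $S\subseteq V$ define

$$W(u,S)=\sum_{v\in S\setminus\{u\}}\ell_{uv},\qquad I(c,S)=\sum_{c'}D(c,c')\,|S\cap c'|.$$

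Here $W$ is the evidence that $u$ belongs with $S$, and $I$ is the information that $S$ supplies to $c$.

For each community $a$, the algorithm keeps a set of *certified* cells and an estimate $\widehat C_a$ supported on them. We call $a$ *complete at $c$* if all cells of $N(c)$ are certified for $a$. A vertex $u\in c$ is *explained* if some $b$ is complete at $c$ and $W(u,\widehat C_b)\ge2\gamma L$. The constant $\gamma>0$ and the cell size are fixed in Appendix A. Put

$$\tau_j=\alpha+\gamma-j\gamma,\qquad j_*=\lfloor\alpha/\gamma\rfloor .$$

> **Algorithm 1: Propagation with elimination**
>
> **Phase I (Initialization).** For every $a$, certify the cells contained in the seed and let $\widehat C_a$ equal $C_a$ on them. Without a seed, use Appendix B.
>
> **Phase II (Propagation).** For $j=0,\dots,j_*$, perform round $j$:
>
> 1. Let $U=V$ if $j=0$. Otherwise let $U$ be the set of currently unexplained vertices.
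> 2. While some cell $c$ is uncertified for some $a$ and $I(c,\widehat C_a)\ge(\tau_j+4\gamma)L$, certify $c$ for $a$ and add the set $\{u\in U\cap c:W(u,\widehat C_a)\ge(\tau_j+2\gamma)L\}$ to $\widehat C_a$.
>
> Then let $U$ be the set of unexplained vertices. For every $a$ and every cell $c$ still uncertified for $a$, add $U\cap c$ to $\widehat C_a$.
>
> **Phase III (Refinement).** Give each $u$ a label $a$ maximizing $W(u,\widehat C_a)$.

For almost exact recovery, stop after round $0$. Give $u$ the label $a$ if $\widehat C_a$ is the only estimate containing it, and an arbitrary label otherwise.

**Theorem 3 (Achievability and running time).** *Under the hypotheses of Theorem 2(b) or 2(d), Algorithm 1 achieves the corresponding recovery. With unit-cost arithmetic and likelihood evaluations, its running time is with high probability*

*(i) $O(kn\log n)$, linear in the number of visible pairs, given a seed of sufficiently large constant radius;*

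*(ii) $n\exp(O(\log^2(k\log n)))$, given no labels.*

The bound in (ii) is $n^{1+o(1)}$ for $\log k=o(\sqrt{\log n})$, polynomial for $\log k=O(\sqrt{\log n})$, and at most quasi-polynomial in all cases.

A statistic has *order $t$* if it is a sum of square-integrable terms, each depending only on the weights among at most $t$ vertices. It may depend arbitrarily on the locations.

**Theorem 4 (Low-order statistics fail).** *In the model of Definition 1, let Assumption 1 hold and let $k\ge\log^2n$. There is $c_0=c_0(\rho)>0$ such that the following holds with high probability over the locations. Conditionally on them, for all distinct $u_1,u_2\in V$ and every nonconstant statistic $f$ of order at most $c_0\log k$,*

$$\big|\mathrm{Corr}\big(f,\mathbf 1\{\sigma(u_1)=\sigma(u_2)\}\big)\big|\le k^{-1/3}.$$

## 3 INTERPRETATION AND COMPARISON

**Why half a neighborhood is enough.** Every observation is shared by two vertices, so the data supply at most $KL/2$ nats per vertex. A vertex on a flat frontier sees half of its neighborhood and receives the same amount. Propagation therefore wastes nothing to leading order.

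The choice of score matters here. The one-step bound of Anonymous (2027, Lemma 25) compares $\log k$ with a Hellinger affinity information. For a typical pair of communities at a flat frontier, that information is $\lambda L\int-\log\phi_{1/2}$. By Jensen's inequality this is strictly less than $KL/2$.

**Comparison with the CH threshold.** The function $\psi$ is concave with $\psi(0)=0$, so $\psi(s)/s$ is nonincreasing. At $\alpha=0$, the condition $\Gamma>0$ is therefore $2\psi(1/2)>1$, which is the CH condition. For fixed $k$, our theorems thus remove the witness-connectivity and short-range separation conditions for the models considered here.

For $\alpha>0$, the choice $s=1/2$ gives the union bound $2\psi(1/2)>1+\alpha$. A larger $s$ does better when $\psi'(1/2)>1-\alpha$. In that case a poorly supported vertex loses to many communities at once, and the union bound overcounts.

**An example.** Take $P=\mathrm{Ber}(0.8)$ and $Q=\mathrm{Ber}(0.2)$ at all visible distances, and let $\alpha>0$. Let $m$ be the expected number of visible members of each community. The all-or-nothing transition occurs at $m\approx2.40\log k$, and exact recovery begins at $m=2.5\log(nk)$. The CH formula would give $2.5\log n$.

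## 4 PROOF OVERVIEW

**Initialization.** A spectral test accepts true local pieces of communities. A first-moment argument shows that every accepted set is nearly pure near its center (Lemma 6).

**Propagation.** One step makes only $O(\sqrt L)$ errors, simultaneously for all nearly pure source sets (Lemma 5). The order of the steps may therefore depend arbitrarily on the data.

When $K>2\alpha$, a large certified ball can move freely outside bounded obstacles (Lemma 8). A hole that survives round $j$ has two extreme cells whose outer half-neighborhoods are disjoint and poor in information. Up to small errors in the exponent, this has probability at most $n^{\tau_j-\psi(s)}$. When $\Gamma>0$ we have $\psi(s)>(1+\alpha)/2>\alpha$. Hence the number of competitors falls by a power of $n$ in each round, and finally no two holes meet (Proposition 10).

**Refinement and impossibility.** Gallager's bound controls the last step, and a change of measure shows that it is tight. For Theorem 2(a), we show that a posterior sample shares almost no visible same-label pairs with the truth.

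## 5 DISCUSSION AND OPEN PROBLEMS

In the symmetric model, seeded propagation reaches both information-theoretic thresholds, even for polynomially many communities. Theorem 4 suggests that finding the seeds takes time $k^{\Theta(\log k)}$ when $k\ge\log^2n$. It concerns a restricted class of statistics, however, and is not a running-time lower bound.

We do not treat the boundary cases $K=2\alpha$ and $\Gamma=0$, dimension one, unequal priors, or nonsymmetric kernels. Our algorithm also uses a mesh, and it would be interesting to attain the same thresholds without one.

## A THEORETICAL BACKGROUND

### A.1 Preliminaries

Sums over vertices are evaluated by the Mecke equation. For an added vertex $u$ with label $a$, the variables $W(u,C_b)$, $b\in[k]$, are independent. For $b\ne a$ and $0\le s\le1$, the exponential formula for Poisson processes gives

$$\mathbb E\,e^{-(1-s)W(u,C_a)}=\mathbb E\,e^{sW(u,C_b)}=\mathbb E\prod_{v\in C_b}\phi_s(\|u-v\|)=n^{-\psi(s)}.\tag{1}$$

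Given the labeled points, every set $E$ of pairs with unequal labels satisfies

$$\mathbb E\exp\Big(\sum_{e\in E}\ell_e\Big)=1.\tag{2}$$

We use the Chernoff bound in the following form. A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at least $x>\mu$ with probability at most $(e\mu/x)^x$.

Jensen's inequality gives $\phi_s\ge e^{-(1-s)D}$. Hence

$$\psi(s)\le\lambda\int\big(1-e^{-(1-s)D(\|z\|)}\big)\,dz\le(1-s)K.\tag{3}$$

When $\Gamma>0$, fix a maximizer $s$ in its definition. Then $1/2\le s<1$ and $K/2\ge\psi(s)>(1+\alpha)/2>\alpha$. In particular, $\Gamma>0$ implies $K>2\alpha$.

### A.2 Constants

From here through Appendix D, assume $K>2\alpha$. Choose $\gamma>0$ with $\alpha+7\gamma<K/2$. If $\Gamma>0$, require also

$$\psi(s)>(1+\alpha)/2+10\gamma.\tag{4}$$

Choose $\zeta\in(0,1/4]$ so that $(1-\zeta)\lambda\int_{z_1\ge2\zeta}D(\|z\|)\,dz>\alpha+7\gamma$. Set

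$$r_0=1/\zeta,\qquad\delta=\gamma/(2\rho),\qquad M=\lceil\sqrt L\rceil .$$

The cells have side $h\in[\eta/2,\eta]$, chosen to divide the side of the torus. We identify a cell with its center when taking differences. Since $D$ is Riemann integrable, a small constant $\eta\le1/(2\sqrt d)$ ensures that

$$(1-\zeta)\lambda h^d\sum_{c':\,(c'-c)\cdot e\ge2\zeta}D(c,c')\ge\alpha+6\gamma\quad\text{for every unit vector }e.\tag{5}$$

If $\Gamma>0$, then by (3) it also ensures that

$$\lambda h^d\sum_{c'}\big(1-e^{-(1-s)D(c,c')}\big)\ge\psi(s)-\gamma.\tag{6}$$

By Assumption 1, $D\ge D_0>0$ on some nondegenerate closed interval in $(0,1)$, which we call the *informative interval*. We also take $10\eta\sqrt d$ smaller than its length and its left endpoint.

Write $\mathcal B(x,r)$ for the union of the cells whose centers lie within distance $r$ of $x$. Then $N(c)\subseteq\mathcal B(c,2)$. There are $\Theta(n/(kL))$ cells. By Poisson tail bounds, there is a constant $\Delta$ such that with high probability

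$$|C_a\cap c|\le\Delta L\quad\text{for all }a,c.\tag{7}$$

We assume (7) whenever we condition on the labeled points.

Call $c$ *$a$-typical* if $|C_a\cap c|\in(1\pm\zeta)\lambda h^dL$. This fails with probability at most $n^{-\epsilon_0}$ for some $\epsilon_0>0$, independently over $(a,c)$. Put $m_0=\lceil2/\epsilon_0\rceil+1$ and $R=m_0r_0$. The seed in Theorem 3(i) has radius $R+r_0+1$.

### A.3 One propagation step

**Lemma 5 (Uniform error bound).** *Fix $\tau\ge0$. For each cell let $U(c)\subseteq V\cap c$ be determined by the labeled points and the weights within communities. Suppose that $\max_c|U(c)|\le n^\tau$ with high probability. Then with high probability the following holds for all $a$, $c$ and $S\subseteq V\setminus c$ with*

$$|(S\setminus C_a)\cap N(c)|\le\delta L,\qquad I(c,S)\ge(\tau+4\gamma)L.$$

*The inequality $W(u,S)\ge(\tau+2\gamma)L$ fails for at most $M$ vertices of $C_a\cap c$, and holds for at most $M$ vertices of $U(c)\setminus C_a$.*

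*Proof.* Put $S'=S\cap C_a\cap N(c)$. Replacing $S$ by $S'$ changes $I(c,S)$, and $W(u,S)$ for $u\in c$, by at most $\rho\delta L=\gamma L/2$. By (7), there are only $n^{O(1)}$ triples $(a,c,S')$. Fix one, conditionally on the labeled points. The variables $W(u,S')$, $u\in V\cap c$, are independent.

For $u\in C_a\cap c$, the mean of $W(u,S')$ is at least $I(c,S')$. A failure at $u$ implies $W(u,S')<I(c,S')-\gamma L$. This is a deviation of a sum of $O(L)$ bounded terms, so it has probability $n^{-\Omega(1)}$ by Hoeffding's inequality. It occurs at $M$ vertices with probability at most $(\Delta Ln^{-\Omega(1)})^M=n^{-\omega(1)}$.

Now condition also on the weights within communities. If the inequality holds at $u\in U(c)\setminus C_a$, then $W(u,S')\ge(\tau+\gamma)L$. By (2), this has probability at most $n^{-\tau-\gamma}$. It occurs at $M$ vertices with probability at most $n^{-\gamma M}$. A union bound over the triples finishes the proof. ∎

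By (7), the lemma applies with $\tau=\tau_0$ and $U(c)=V\cap c$.

## B RECOVERY ON THE INITIAL SET

This appendix is needed only when no seed is given. Let $T$ be a large integer, fixed in Lemma 6. Choose points $x_1,\dots,x_{m_0}$ at mutual distances greater than $2(r_0+2T+3R)$. For $x$ among them write $B_t=\mathcal B(x,r_0+2t)$.

A *candidate* is a pair $(x,S)$ with $S\subseteq V\cap B_T$. It is *accepted* if both of the following hold.

- **(T1)** Every cell $c$ of $B_T$ has $|S\cap c|\in(1\pm\zeta)\lambda h^dL$.
- **(T2)** The matrix $(\ell_{uv}-D(\|u-v\|))_{u,v\in S}$, with zero diagonal, has operator norm at most $L^{3/4}$.

**The initializer.** If $\alpha>0$, list all candidates satisfying (T1). If $\alpha=0$, let $b_0=\lceil A_0\log(kL)\rceil$ for a large constant $A_0$. For every set $S_0$ consisting of $b_0$ vertices from each cell of $B_T$, list the candidate $S=\{u\in V\cap B_T:W(u,S_0)>0\}$. In either case the list has size $\exp(O(\log^2(kL)))$.

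Each accepted candidate on the list starts a *run*. The run certifies every cell $c$ of $B_0$, with estimate
$$\{u\in V\cap c:W(u,S\setminus c)\ge(\tau_0+2\gamma)L\},$$
and then performs round $0$ for this one estimate. Keep the run if it certifies all of $\mathcal B(x,R+r_0)$. Two kept runs are *duplicates* if their estimates share more than $6M$ vertices in some cell. Retain one run from each class of duplicates. The retained runs replace Phase I and round $0$.

**Lemma 6 (Accepted sets are nearly pure).** *If $T$ is large enough, then with high probability every accepted candidate has a label $a$ with $|(S\setminus C_a)\cap B_1|\le\delta L$.*

*Proof.* Condition on the labeled points. Call a vertex of $S$ *heavy* if more than $\sqrt L$ vertices of $S$ have its label, and *light* otherwise. Let $H$ be the set of heavy vertices and $A_t$ the set of light vertices in $B_t$. The set $H$ uses $O(\sqrt L)$ labels, so by (7) it has $\exp(O(L^{3/2}))$ possible values.

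*Light vertices.* There are at most $n^{(\alpha+\gamma/2)i}$ subsets of $V\cap B_T$ of size $i$. By (2) and a union bound, the following holds with high probability for all possible $H$ and all $A\subseteq(V\cap B_T)\setminus H$. The sum of $\ell$ over the unequal-label pairs within $A$ or between $A$ and $H$ is at most $(\alpha+\gamma)L|A|+L^{7/4}$.

Take $A=A_t$ with $t<T$. Only $O(L^{3/2})$ equal-label pairs in $S$ involve a light vertex. By (T2), replacing $\ell$ by $D$ costs $O(L^{7/4})$. Therefore

$$\tfrac12\sum_{u\in A_t}\ \sum_{v\in(H\cup A_t)\setminus\{u\}}D(\|u-v\|)\le(\alpha+\gamma)L|A_t|+o(L^2).$$

By (T1) and by (5) for $e$ and $-e$, each $u\in A_t$ satisfies $\sum_{v\in S\setminus\{u\}}D(\|u-v\|)\ge2(\alpha+6\gamma)L$. The nonzero terms of this sum that are omitted above have $v\in A_{t+1}\setminus A_t$. Each such $v$ sees $O(L)$ vertices of $S$. With $f_t=|A_t|/L$, we obtain

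$$5\gamma f_t\le C(f_{t+1}-f_t)+o(1),$$

where $C$ does not depend on $T$. Hence $f_2\le(1+5\gamma/C)^{2-T}f_T+o(1)$. By (T1), $f_T=O((r_0+2T)^d)$. For large $T$, $f_2$ is therefore less than both $\delta/2$ and $\lambda h^d/4$. Every cell of $B_2$ then contains $\Omega(L)$ heavy vertices.

*Heavy vertices.* The same union bound shows that, for every possible $H$ and every division of its labels into two groups, the sum of $\ell$ across the division is at most $L^{7/4}$. By (T2), the corresponding sum of $D$ is $O(L^{7/4})$. Averaging over a uniformly random division, the total $D$-weight of the unequal-label pairs in $H$ is $o(L^2)$.

Consequently, if two cells of $B_2$ satisfy $D(c,c')\ge D_0$, then all but $o(L)$ of their heavy vertices have one common label. Any two face-adjacent cells of $B_1$ have such a partner in common in $B_2$, at a distance in the informative interval. The cells of $B_1$ are face-connected, so the label is the same throughout $B_1$. At most $f_2L+o(L)\le\delta L$ vertices of $S\cap B_1$ have another label. ∎

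**Lemma 7 (Every community is found).** *With high probability, for every $a$ there is $x\in\{x_1,\dots,x_{m_0}\}$ such that all cells of $\mathcal B(x,r_0+2T+3R)$ are $a$-typical and $(x,C_a\cap B_T)$ is listed and accepted.*

*Proof.* The probability that all $m_0$ regions contain an $a$-atypical cell is $O(n^{-\epsilon_0m_0})=O(n^{-2})$. So every $a$ has a typical region, and (T1) holds there.

Given the labeled points, the matrix in (T2) has dimension $O(L)$, and its entries above the diagonal are independent, centered and bounded. Hoeffding's inequality on a $1/4$-net of the sphere shows that (T2) fails with probability at most $e^{O(L)-\Omega(L^{3/2})}=n^{-\omega(1)}$.

It remains to show that the candidate is listed when $\alpha=0$. In that case $b_0=o(L)$, so we can fix an admissible $S_0\subseteq C_a$ using only the labeled points. Each $u\in B_T$ sees a whole cell of $B_T$ at distances in the informative interval. Bounded likelihood ratios give $1-\phi_{1/2}\ge D/C(\rho)$. The probability that the test $W(u,S_0)>0$ errs about whether $u\in C_a$ is thus at most

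$$\prod_{v\in S_0\setminus\{u\}}\phi_{1/2}(\|u-v\|)\le e^{-\Omega(b_0)}.$$

For large $A_0$, a union bound over the $O(k^2L)$ pairs $(a,u)$ applies. ∎

## C PROPAGATION PROOF

Call an estimate of $C_a$ *accurate on $c$* if $|(\widehat C_a\triangle C_a)\cap c|\le3M$. An estimate that is accurate on all its certified cells has $O(M)\le\delta L$ false vertices in each $N(c)$, so it can serve as a source in Lemma 5.

### C.1 Obstacles and almost exact recovery

With high probability, for no $a$ does a ball of radius $2R$ contain the centers of $m_0$ cells that are $a$-atypical. Indeed, there are $O(n)$ choices of $a$ and such a tuple of cells, each with probability at most $n^{-2}$.

Fix $a$, and place a closed ball of radius $r_0$ at each atypical center. Whenever two balls meet, replace them by a ball that contains both and whose radius is the sum of theirs. A ball formed from $i$ centers has radius $ir_0$. The first ball with $i\ge m_0$ would have $i<2m_0$, which is impossible.

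The process thus ends with disjoint closed balls of radius less than $R$, which we call *obstacles*. Their complement $F_a$ is connected because $d\ge2$. Every ball of radius $R$ meets $F_a$, since it is connected and fits in no obstacle.

**Lemma 8 (Growth around obstacles).** *With high probability, the following holds for every $a$ and every estimate of $C_a$ that starts round $0$ accurate on its certified cells. The estimate stays accurate on its certified cells. If at some time $\mathcal B(x,r_0)$ is certified for one $x\in F_a$, then at the end of the round this is true for every $x\in F_a$.*

*Proof.* Accuracy follows by induction from Lemma 5.

Suppose that $x\in F_a$ and $\mathcal B(x,r_0)$ is certified. All its cells are typical. Let $c$ have its center at distance $t\le r_0+\zeta$ from $x$, and let $e$ be a unit vector pointing from $c$ toward $x$. Every cell $c'$ contributing to (5) lies in $\mathcal B(x,r_0)$. This is clear for $t\le r_0-1$, and otherwise

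$$\|c'-x\|^2\le t^2-4\zeta t+1\le r_0^2 .$$

Hence $I(c,\widehat C_a)\ge(\alpha+6\gamma)L-O(M)>(\tau_0+4\gamma)L$, and $c$ becomes certified. The property therefore passes from $x$ to all points of $F_a$ within distance $\zeta$. Since $F_a$ is connected, it passes to all of $F_a$. ∎

**Proposition 9.** *With or without a seed, with high probability round $0$ ends with exactly one estimate for each community $a$. This estimate is accurate on its certified cells, and these include $\mathcal B(x,r_0)$ for every $x\in F_a$. The resulting labeling achieves almost exact recovery.*

*Proof.* A seed contains $\mathcal B(x,r_0)$ for some $x\in F_a$, so Lemma 8 applies.

Without a seed, consider an accepted candidate and a cell $c$ of $B_0$. Conditions (T1) and (5) give $I(c,S)\ge(\tau_0+4\gamma)L$. By Lemmas 5 and 6, the run starts with an accurate estimate of some $C_a$. A kept run certifies $\mathcal B(x,r_0)$ for some $x\in F_a$, so Lemma 8 applies to it.

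For the point $x$ of Lemma 7, the ball of radius $R+r_0$ about $x$ meets no obstacle. Its run is therefore kept, and every community has a kept run. Runs for different communities share at most $6M$ vertices in each cell. Kept runs for the same community share $\Omega(L)$ vertices in each cell of $\mathcal B(x,r_0)$, $x\in F_a$. So exactly one run per community is retained.

Finally, certified cells contribute $O(Mn/L)=o(n)$ to $\sum_a|\widehat C_a\triangle C_a|$. Every cell uncertified for $a$ is within distance $2R$ of an $a$-atypical cell. By (7) and Markov's inequality, such cells contribute $O(n^{1-\epsilon_0/2})$ with high probability. Every mislabeled vertex belongs to some $\widehat C_a\triangle C_a$. ∎

### C.2 Filling the holes

**Proposition 10.** *If $\Gamma>0$, then with high probability every $\widehat C_a$ is accurate on every cell at the end of Phase II.*

*Proof.* Write $\psi=\psi(s)$. Order nearby cells lexicographically by their differences, and define

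$$I_a^+(c)=\sum_{c'>c}D(c,c')|C_a\cap c'|,\qquad I_a^-(c)=\sum_{c'<c}D(c,c')|C_a\cap c'|.$$

For $\tau\ge0$, call $a$ *$\tau$-troubled at $c$* if at least one of the following holds:

1. There are cells $c_-\le c_+$ in $\mathcal B(c,2R+2)$ with $I_a^-(c_-)$ and $I_a^+(c_+)$ both less than $(\tau+5\gamma)L$.
2. Some $u\in C_a\cap c$ has $W(u,C_a)\le3\gamma L$.

This event depends only on $C_a$ and its internal weights. These events are therefore independent over $a$.

*Step 1: trouble is rare.* In the first condition, the two sums involve disjoint cells. Moreover $D(c,c')$ is an even function of $c'-c$. Markov's inequality applied to $\exp\{-(1-s)(I_a^-(c_-)+I_a^+(c_+))\}$, together with (6), bounds the probability for a fixed pair by

$$n^{2(1-s)(\tau+5\gamma)-\psi+\gamma}\le n^{\tau+6\gamma-\psi}.$$

There are $O(1)$ pairs. By (1), the second condition has probability at most $O(L)\,n^{3\gamma/2-\psi}$. Thus

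$$\mathbb P(a\text{ is }\tau\text{-troubled at }c)\le n^{\tau+7\gamma-\psi}.\tag{8}$$

For $1\le j\le j_*$, let $U_j(c)$ consist of the vertices in $c$ whose community is $\tau_{j-1}$-troubled at $c$. By (4) and (8), the expected number of these communities is at most $n^{\tau_j-2\gamma+o(1)}$. Since $\tau_j\ge\gamma$, the Chernoff bound shows that their number is at most $n^{\tau_j-\gamma/2}$ in every cell, with high probability. By (7), $|U_j(c)|\le n^{\tau_j}$. So Lemma 5 applies with $\tau_j$ and $U_j$.

Also $\tau_{j_*}<2\gamma$. The expected number of cells at which two communities are $\tau_{j_*}$-troubled is at most

$$O(n/k)\,k^2\,n^{18\gamma-2\psi}=o(1),\tag{9}$$

by (4). With high probability there is no such cell.

*Step 2: wrong explanations are rare.* Put $\Phi_b(u)=\prod_{v\in C_b}\phi_s(\|u-v\|)\in[0,1]$. By (1), the sum $\sum_{b\ne\sigma(u)}\Phi_b(u)$ has mean at most $kn^{-\psi}\le1$. By the Chernoff bound, with high probability it is at most $L$ for every $u\in V$.

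Call $u$ *misleading* if $W(u,C_b)\ge\gamma L$ for some $b\ne\sigma(u)$. Given the labeled points, this has probability at most

$$n^{-s\gamma}\sum_{b\ne\sigma(u)}\Phi_b(u)\le Ln^{-\gamma/2}.$$

These events are independent over $u\in C_a$. With high probability, each $C_a\cap c$ therefore contains at most $M$ misleading vertices.

*Step 3: a hole implies trouble.* Suppose that all estimates are accurate on their certified cells at the end of round $j$, and that $a$ is not complete at $c$. By Proposition 9, the ball of radius $r_0$ about the center of any uncertified cell lies in a single obstacle. Take the obstacle containing an uncertified cell of $N(c)$. Let $c_-$ and $c_+$ be its first and last uncertified cells.

Since $r_0\ge4$, all cells of $N(c_+)$ lie in this obstacle, and those after $c_+$ are certified. The round has ended, so

$$I_a^+(c_+)\le I(c_+,\widehat C_a)+O(M)<(\tau_j+5\gamma)L.$$

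The same bound holds for $I_a^-(c_-)$. Thus $a$ is $\tau_j$-troubled at $c$.

It follows that a community $b$ that is not $\tau_j$-troubled at $c$ is complete there. Each $u\in C_b\cap c$ then has $W(u,\widehat C_b)\ge3\gamma L-O(M)$, and is explained.

*Step 4: induction.* Proposition 9 gives accuracy after round $0$. Suppose that accuracy holds after round $j-1$. By Step 3, the set $U$ of round $j$ satisfies $U\cap c\subseteq U_j(c)$.

If $c$ is uncertified for $a$, a vertex of $C_a\cap c$ can be explained only by another community, and it is then misleading. So when $c$ is certified for $a$, at most $M$ true members are absent from $U$. By Lemma 5, at most $M$ more are rejected, and at most $M$ false vertices are admitted. Accuracy is thus preserved at every step.

After round $j_*$, let $c$ be uncertified for $a$. Then $a$ is $\tau_{j_*}$-troubled at $c$, and by (9) no other community is. Step 3 shows that all vertices of $c$ outside $C_a$ are explained. At most $M$ vertices of $C_a\cap c$ are explained. The final assignment is therefore accurate too. ∎

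## D REFINEMENT

*Completion of the proofs of Theorem 2(b), (d) and Theorem 3.* Part (b) is Proposition 9.

Let $\Gamma>0$, and put $\vartheta=(1-s)/s\in(0,1]$. For an added vertex $u$ with label $a$, write $W_b=W(u,C_b)$. Independence, Jensen's inequality and (1) give

$$\begin{aligned}\mathbb P\Big(\max_{b\ne a}W_b\ge W_a-\Gamma L\Big)&\le\mathbb E\Big(\sum_{b\ne a}e^{s(W_b-W_a+\Gamma L)}\Big)^{\vartheta}\\&\le n^{(1-s)\Gamma-\psi(s)}\big(kn^{-\psi(s)}\big)^{\vartheta}\\&=n^{-1-\Gamma/s+(1-s)\Gamma+o(1)}=o(1/n).\end{aligned}$$

So with high probability every vertex prefers its true community by a margin of $\Gamma L$. By Proposition 10, replacing $C_b$ by $\widehat C_b$ changes every score by $O(M)=o(L)$. Phase III is therefore exact.

Processing one cell for one community compares $O(kL)$ vertices with $O(L)$ sources. A queue finds the next eligible cell with $O(1)$ updates per certified cell. A round thus costs $O(nL)$ per community. The same bound covers the computation of $U$ and Phase III. There are $O(1)$ rounds, which proves (i).

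Without a seed, each of the $\exp(O(\log^2(kL)))$ candidates costs $O(knL)$ to test, run and compare with the retained runs. This proves (ii). ∎

## E IMPOSSIBILITY

We allow a seed of fixed radius. Its vertex set $V_0$ has size $O(kL)=o(n)$ with high probability.

### E.1 Proof of Theorem 2(a)

For a labeling $\sigma'$, let $G_{\sigma'}$ be the graph of visible pairs with equal $\sigma'$-labels. Let $\mathbb E'$ denote expectation over a uniform labeling $\sigma'$ that agrees with $\sigma$ on $V_0$. The posterior probability of a set $\mathcal A$ of labelings is

$$\frac1Z\,\mathbb E'\Big[\mathbf 1_{\mathcal A}\exp\sum_{e\in G_{\sigma'}}\ell_e\Big].\tag{10}$$

The normalizer $Z$ is the density of the weights with respect to independent $Q$-weights, given the locations and the seed. Hence $\mathbb P(Z\le1/n)\le1/n$.

Put $F=G_\sigma\cap G_{\sigma'}$, and let $r(F)$ be $|V|$ minus the number of components of $F$. With high probability $|V|=O(n)$ and $G_\sigma$ has maximum degree $O(L)$. Given $\sigma$, the graph $F$ is determined by its components, and hence by a spanning forest. Encoding a forest by the parent of each vertex shows that $F$ has $\exp(O(n\log L))$ possible values. Each has $\mathbb E'$-probability at most $k^{|V_0|-r(F)}$.

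We claim that with high probability, simultaneously for all these $F$,

$$\sum_{e\in F}\ell_e\le\tfrac12KL\,r(F)+o(nL).\tag{11}$$

By Hoeffding's inequality, the left side exceeds the total $D$-weight of $F$ by $nL^{2/3}$ with probability $\exp(-\Omega(nL^{1/3}))$. This survives the union bound over $F$. Components of size at most $\sqrt L$ have total $D$-weight $O(n\sqrt L)$. The other components contain at most $r(F)+|V|/\sqrt L$ vertices. Finally, the $D$-weighted degree of a vertex in $G_\sigma$ has mean $KL$ and variance $O(L)$. The absolute deviations of these degrees from $KL$ therefore sum to $o(nL)$ with high probability. This proves (11).

Fix $\varepsilon>0$ and take $\mathcal A=\{r(F)\ge\varepsilon n\}$. Condition on the labeled points and the weights on $G_\sigma$. By (2) and (11), the numerator in (10) has expectation at most

$$\exp\{-(\alpha-K/2)\varepsilon nL+o(nL)\}.$$

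So a posterior sample $\sigma'$ has $r(F)=o(n)$ in probability. At most $2r(F)$ vertices are non-isolated in $F$, so $F$ has $o(nL)$ edges in probability. Since $\mathbb E|G_\sigma|^2=O(n^2L^2)$, this also holds in expectation.

Let $\pi_{uv}$ be the posterior probability that $\sigma(u)=\sigma(v)$. Given the data, $\sigma$ and $\sigma'$ are independent posterior samples. Therefore

$$\mathbb E\sum_{uv\text{ visible}}\pi_{uv}^2=\mathbb E|F|=o(nL).\tag{12}$$

Now take any estimator and a mesh of cells of constant size and diameter at most $1$. Cut the estimated classes along the cells into $O(n/L)$ *pieces*. Under the best permutation, let $x_i$ be the number of correct vertices in piece $i$. By (7), $x_i\le\Delta L$. For a constant $A$, the pieces with more than $AL$ vertices therefore contain at most $\Delta|V|/A$ correct vertices.

The other pieces contain at most $AL|V|$ pairs, all visible and all selected from the data. By (12) and Cauchy–Schwarz, in expectation only $o(nL)$ of these pairs have equal true labels. Over these pieces we thus have $\sum_ix_i^2=o(nL)$ in probability. A second use of Cauchy–Schwarz gives $\sum_ix_i=o(n)$. Letting $A\to\infty$ finishes the proof. ∎

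### E.2 Proof of Theorem 2(c)

By part (a), we may assume $K\ge2\alpha$. It suffices to find, with high probability, a vertex $u\notin V_0$ and a label $b$ with $W(u,C_b)>W(u,C_{\sigma(u)})$. Indeed, with high probability every community has at least two members, and moving $u$ then gives a partition of strictly larger posterior probability. The most probable partition is then wrong, although choosing it maximizes the probability of exact recovery.

*Choice of tilt.* For $\theta\in[1/2,1]$ put

$$x=-\psi'(\theta),\qquad I_P=\psi(\theta)-(1-\theta)x,\qquad I_Q=\psi(\theta)+\theta x.$$

We claim that some $\theta$ satisfies

$$I_Q\ge\alpha,\qquad I_P+I_Q<1+\alpha,\qquad\psi(\theta)<1.\tag{13}$$

Since $\Gamma<0$, we have $\psi(\theta)<\theta+(1-\theta)\alpha\le1$ for every $\theta$. If $I_Q\ge\alpha$ at $\theta=1/2$, use that value, for which $I_P+I_Q=2\psi(1/2)$. Otherwise, since $I_Q=K\ge\alpha$ at $\theta=1$, choose $\theta$ with $I_Q=\alpha$. Then $\theta I_P+(1-\theta)\alpha=\psi(\theta)$ gives $I_P<1$.

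Fix a location $u$, and consider the visible members of one community, marked by their weights to $u$. They form a Poisson process of intensity $\lambda Lp$ if $u$ belongs to that community, and $\lambda Lq$ otherwise. Call these laws $\mathbb P_1$ and $\mathbb P_0$, and let $\mathbb P_\theta$ have intensity $\lambda Lp^\theta q^{1-\theta}$. With $W$ the total score,

$$\frac{d\mathbb P_1}{d\mathbb P_\theta}=n^{-\psi(\theta)}e^{(1-\theta)W},\qquad\frac{d\mathbb P_0}{d\mathbb P_\theta}=n^{-\psi(\theta)}e^{-\theta W}.\tag{14}$$

Under $\mathbb P_\theta$, the score has mean $xL$ and variance $\Theta(L)$. Fix a small $\varepsilon>0$. By the central limit theorem, each of the events $W/L\in[x-\varepsilon,x]$ and $W/L\in(x,x+\varepsilon]$ has probability tending to $1/2$.

*Independent trials.* Choose $n^{1-\alpha-o(1)}$ sites at distance at least $4$ from each other and from the seed. Split the communities into two groups of nearly equal size. At a site, call a community $a$ of the first group *weak* if it has exactly one vertex $u$ in the ball of volume $1/L$ about the site, and $W(u,C_a)\le xL$.

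Deleting this small ball changes the logarithms of the normalizers in (14), and the mean and variance of $W$, by $O(1)$. So these communities are weak independently, with probability $\Omega(n^{-I_P-\varepsilon})$. A site *succeeds* if the vertex $u$ of some weak community has $W(u,C_b)>xL$ for some $b$ in the second group. Different sites are independent, so it suffices to show that the expected number of successful sites diverges.

*Case $I_P\ge\alpha$.* A site has a weak community with probability at least $n^{\alpha-I_P-2\varepsilon}$. Given one, each $b$ exceeds $xL$ with probability $\Omega(n^{-I_Q-\varepsilon})$, by (14). Since $I_Q\ge\alpha$, some $b$ does so with probability at least $n^{\alpha-I_Q-2\varepsilon}$. The expected number of successful sites is at least $n^{1+\alpha-I_P-I_Q-4\varepsilon-o(1)}$, which diverges by (13).

*Case $I_P<\alpha$.* With probability tending to one, a site has $J=\lceil n^{\alpha-I_P-2\varepsilon}\rceil$ weak communities. Condition on their vertices $u_1,\dots,u_J$. Fix $b$, and put $f_i=\mathbb P(W(u_i,C_b)>xL\mid C_b)$. These $J$ events are independent given $C_b$, so their union has probability at least

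$$\tfrac12\,\mathbb E\min\Big(1,\sum_if_i\Big)\ge\tfrac12\sum_i\mathbb E\min(1/J,f_i).$$

Let $\Phi=\prod_{v\in C_b}\phi_\theta(\|u_i-v\|)\le1$. The second density in (14) factors into $n^{-\psi(\theta)}/\Phi$ for the locations and $\Phi e^{-\theta W}$ for the weights given the locations. With $g=\mathbb P_\theta(W/L\in(x,x+\varepsilon]\mid C_b)$, this gives

$$\mathbb E\min(1/J,f_i)\ge n^{-\psi(\theta)}\,\mathbb E_\theta\min\Big(\frac1{J\Phi},\,n^{-\theta x-\varepsilon}g\Big)\ge\tfrac13\,n^{-\psi(\theta)}\min\big(1/J,\,n^{-\theta x-\varepsilon}\big).$$

Thus each $b$ makes the site succeed, independently, with probability

$$\Omega\big(\min\{n^{-\psi(\theta)},\,n^{\alpha-I_P-I_Q-3\varepsilon}\}\big).$$

By (13), this is at least $n^{-1+\varepsilon}$ for small $\varepsilon$. The expected number of successful sites is at least $n^{1-\alpha-o(1)}\min(1,n^{\alpha-1+\varepsilon})$, which diverges because $\alpha<1$. ∎

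## F LOW-ORDER STATISTICS

*Proof of Theorem 4.* Condition on locations for which the visibility graph has maximum degree $O(kL)$. The labels are then independent and uniform. Put $t=\lfloor c_0\log k\rfloor$ and $\xi=\mathbf 1\{\sigma(u_1)=\sigma(u_2)\}-1/k$. We construct a variable $g$ of small norm such that $\mathbb E[\xi f]=\mathbb E[gf]$ for every $f$ of order $t$.

*A coupling.* For a visible pair $e$, let $s_e$ indicate that its endpoints have equal labels. With $\kappa=1-e^{-\rho}$, write $P=(1-\kappa)Q+\kappa P'$ at each distance. Draw $Y_e\sim Q$ independently of everything else. Set $X_e=Y_e$, except that when $s_e=1$ it is replaced, with probability $\kappa$, by an independent draw from $P'$.

Let $\chi_e=(p/q)(Y_e)-1$. These variables are independent and centered, and $\mathbb E\chi_e^2\le e^\rho$. For sets $A\subseteq B$ of visible pairs define

$$\mathsf M(A,B)=\mathbb E\prod_{e\in A}(1-\kappa s_e)\prod_{e\in B\setminus A}s_e .$$

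For $B$ on at most $t$ vertices, $\mathsf M(B,B)\ge1-t^2/k\ge1/2$. We can therefore define coefficients $w_B$ recursively by

$$\sum_{A\subseteq B}w_A\,\mathsf M(A,B)=\mathbb E\Big[\xi\prod_{e\in B}s_e\Big].\tag{15}$$

Put $g=\sum_Aw_A\prod_{e\in A}\chi_e$, summing over the sets $A$ on at most $t$ vertices.

Let $f=\prod_{e\in B}f_e(X_e)$ with $\mathbb E_Qf_e=0$. We have $\mathbb E[f_e(X_e)\mid\sigma,Y]=(1-\kappa s_e)f_e(Y_e)+s_e\mathbb E_Pf_e$ and $\mathbb E[\chi_ef_e(Y_e)]=\mathbb E_Pf_e$. Hence

$$\mathbb E\Big[f\prod_{e\in A}\chi_e\Big]=\mathbf 1\{A\subseteq B\}\,\mathsf M(A,B)\prod_{e\in B}\mathbb E_Pf_e .$$

By (15), $\mathbb E[gf]=\mathbb E[\xi f]$. Such products span a dense subspace of the statistics of order $t$, because the likelihood ratios are bounded. The identity thus holds for all of these statistics.

*The coefficients.* If $B$ does not connect $u_1$ to $u_2$, the right side of (15) vanishes for $B$ and all its subsets, so $w_B=0$. Next, suppose that $B$ has a component $B_1$ containing neither vertex. By induction, $w_A=0$ for the proper subsets $A$ that meet $B_1$. Apart from the term $A=B$, equation (15) for $B$ is then a multiple of (15) for $B\setminus B_1$. So again $w_B=0$. Only connected sets containing both vertices contribute.

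Put $z=8\cdot16^t/k$, which is at most $1$ for small $c_0$. We claim that a connected $B$ on $v$ vertices satisfies $|w_B|\le z^{v-1}$, and argue by induction on $|B|$.

Let $A\subsetneq B$ contribute, and let $i\ge1$ be the number of edges in a spanning forest of $B\setminus A$. Then $\mathsf M(A,B)\le k^{-i}$, and $A$ has at least $v-i$ vertices. The set $B\setminus A$ has at most $2i$ vertices, so there are at most $(t2^t)^{2i}\le16^{ti}$ choices for it. By (15),

$$|w_B|\le2k^{1-v}+2\sum_{i\ge1}16^{ti}k^{-i}z^{v-1-i}\le\Big(\frac14+\frac27\Big)z^{v-1},$$

which proves the claim.

*The norm.* At most $(O(tkL))^{v-2}$ connected sets of $v$ vertices contain $u_1$ and $u_2$. On each of them, the sum over edge sets $A$ of $\prod_{e\in A}\mathbb E\chi_e^2$ is at most $(1+e^\rho)^{t(v-1)}$. Choose $c_0$ so that $64\,t\,256^t(1+e^\rho)^t\le k^{1/4}$ for large $k$. Since $L\le\sqrt k$, orthogonality gives

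$$\mathbb Eg^2\le k^{-7/4}\sum_{v\ge2}\big(O(Lk^{-3/4})\big)^{v-2}\le2k^{-7/4}.$$

Also $\mathrm{Var}(\xi)\ge1/(2k)$. Applying Cauchy–Schwarz to $f-\mathbb Ef$ yields $|\mathrm{Corr}(f,\xi)|\le2k^{-3/8}\le k^{-1/3}$ for large $n$. ∎
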